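\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\ze}{\varepsilon}
\newcommand{\zf}{\varphi}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sT}{\mathsf{T}}

\begin{document}

\begin{center}
\Large\textbf{The cost of leaving the classical limit in the optimal control of quantum particles with spin}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
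{\small We consider a spin-$1/2$ particle in $\R^3$ with smooth static external fields and a nonzero Rashba coupling. The controls are a uniform electric field and the depth of one localized trap, such as a Gaussian, whose curvature is isotropic and maximal at its center. For a fixed time horizon and a quadratic $H^1$ cost, we prove that the deterministic classical description of a spin-polarized coherent state has a sharp threshold at the cost $\kappa\log^4(1/\hbar)$, where $\kappa$ is given by a scalar variational problem. Below the threshold, every control leaves the particle on one classical trajectory with one spin vector. At the threshold, every matrix-valued Wigner measure of unit mass can be prepared. We then prove that every unitary map between superpositions of finitely many spinor wave packets with fixed centers can be realized, strongly in $L^2$ and up to a global phase, at the cost $\log^{4+o(1)}(1/\hbar)$. This includes the preparation of macroscopic Schr\"odinger cat states, for which the exponent $4$ is optimal.}

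\section{Introduction}

Controlling the motion and the spin of a particle by means of a few time-dependent potentials is a basic task in spintronics and in experiments with optical traps. When the trap is much wider than the wave packet, one would like to design the control on a classical model. Morandi \cite{Morandi} studied this reduction for a particle with Rashba and Zeeman interactions, building on the phase-space approach to optimal control (OC) of \cite{MRBB,MNGF}. In that work the cost functional is fixed, the potential is bounded uniformly in the control, and the quantum OC problem tends, as $\hbar\to0$, to a problem for one trajectory carrying one spin vector.

This leaves two questions. How much may be spent on the control before the classical model fails? What becomes possible once it fails? We answer both for a particle driven by a uniform electric field and by the depth, of either sign, of a single trap. We assume that the curvature of the trap is isotropic and maximal at its center. The background force, the magnetic field and the Rashba field are static and bounded with all their derivatives, and the Rashba field is not identically zero. They are otherwise arbitrary. The cost is that of \cite{Morandi}, and the controls vanish at the initial and final times. We write
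\[
\Lambda\doteq\log(1/\hbar).
\]

Our first result, Theorem \ref{th_threshold}, gives the asymptotic price of every Wigner measure, starting from a spin-polarized coherent state. In units of $\Lambda^4$ the price takes only two values. It is $0$ for a point mass with a pure spin. It is one and the same constant $\kappa>0$ for every other probability distribution with any spin texture. Thus the cheapest macroscopic departure from the classical model costs as much as the most complicated one. As a consequence, the OC problem with weak penalization can undergo a sharp transition (Corollary \ref{cor_OC}).

Wigner measures do not record relative phases or the shape of a wave packet. Our second result, Theorem \ref{th_unitary}, controls these as well. Every unitary map between superpositions of finitely many spinor wave packets is realized at a cost of at most $\Lambda^4(\log\Lambda)^{12}$. Although the anharmonicity felt by a coherent state is only of order $\sqrt\hbar$, no negative power of $\hbar$ has to be paid.

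The logarithm comes from the mechanism behind the Ehrenfest time \cite{CR,BR}. The spreading of a coherent state along an unstable manifold was described in \cite{DBR,SVT}, and our lower bound is a weighted second-moment estimate in the spirit of \cite{GP}. At fixed $\hbar$, Beauchard and Pozzoli \cite{BP} proved small-time approximate controllability of the scalar Schr\"odinger equation with a uniform field and a Gaussian as controls. Magnetic drifts are treated in \cite{Pozzoli}, and the Liouville equation in \cite{KPS}. We borrow from these works the use of short kicks, but they do not estimate the cost as $\hbar\to0$. Semiclassical controllability of densities and momenta that are already macroscopic is studied in \cite{CXZ}, and obstructions due to the persistence of wave packets in \cite{BCT}.

Several physical ideas also enter the construction. Expansion in an inverted potential has been proposed as a route to non-Gaussian states and large superpositions \cite{RI,Roda,BSB,GRI}. Unitaries produced by modulating the position and depth of a trap were found numerically in \cite{GPRR}. The universality of polynomial gates goes back to Lloyd and Braunstein \cite{LB}, and spin rotation by spin-orbit holonomy was proposed in \cite{SanJose,GBL}. To our knowledge, neither the sharp threshold nor a polylogarithmic cost for semiclassical control in norm was known. The main obstacle to the latter is that the phase of an expanded state must be corrected to precision $o(\hbar)$ with only four controls. We overcome it by steering finitely many Taylor coefficients of the phase exactly, and by an iteration that squares the ratio between the separation and the width of the components of a superposition.

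\section{Quantum dynamics}

We take unit mass and work in $\sH\doteq L^2(\R^3;\mathbb C^2)$. The control is $u=(E,g)\in\R^3\times\R$, and the wave function solves $i\hbar\partial_t\psi=\mathcal H\psi$ with
\begin{align}
\mathcal H&=-\frac{\hbar^2}{2}\Delta+U(x,u(t))+\hbar\,\Op(\Omega),\nonumber\\
U(x,u)&=V(x)-E\cdot x+gW(x),\qquad \Omega(x,p)=\big(p\wedge K(x)-B(x)\big)\cdot\sigma .\label{Ham}
\end{align}
Here $\Op$ is the Weyl quantization and $\sigma$ is the vector of Pauli matrices. We make the following assumption throughout.
\begin{itemize}
\item[AS:] The fields $\nabla V$, $K$, $B$ are real, independent of time, smooth and bounded with all derivatives, and $K\not\equiv0$. The trap $W$ is a real Schwartz function with $\nabla W(0)=0$, $\nabla^2W(0)=-I$, and $|\nabla^2W(x)|\le1$ in operator norm for all $x$.
\end{itemize}
An example is $W=e^{-|x|^2/2}$. For continuous $u$ the evolution is unitary and preserves the Schwartz space. We denote by $\cU$ the propagator over the time interval under consideration.

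The Wigner matrix $f^\hbar$ of $\psi$ is defined by $\langle f^\hbar,h\rangle=\langle\psi,\Op(h)\psi\rangle$ for matrix-valued $h\in C_c^\infty(\R^6)$, and convergence is always understood against such test functions. For normalized $\psi$, a subsequence converges to a measure with values in the nonnegative $2\times2$ matrices and total trace at most one \cite{LP,GMMP}. Let $\cM$ be the set of all such matrix-valued measures with total trace one. The \emph{deterministic} states form the subset
\[
\cD\doteq\{\delta_z\,\chi\chi^\dagger:\ z\in\R^6,\ \chi\in\mathbb C^2,\ |\chi|=1\}.
\]

The wave packet with center $z=(q,p)$ and profile $a\in\sH$ is
\[
\cC_za(x)\doteq\hbar^{-3/4}e^{ip\cdot(x-q)/\hbar}\,a\Big(\frac{x-q}{\sqrt\hbar}\Big).
\]
We measure profiles by $\|a\|_l\doteq\sum_{|\alpha|+|\beta|\le l}\|y^\alpha\partial^\beta a\|$. For a symplectic matrix $A$, let $\widehat A$ be an associated metaplectic operator on profiles. It is defined up to a phase, which for $A$ near $I$ we choose so that $\|\widehat Aa-a\|\le C|A-I|\,\|a\|_2$. The Weyl translations $\sT_\zeta$, $\zeta\in\R^6$, of the profile satisfy $\widehat A\sT_\zeta=\sT_{A\zeta}\widehat A$, and $\cC_0\sT_\zeta=\cC_{\sqrt\hbar\zeta}$ up to a phase.

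The classical dynamics is
\begin{align}
\dot q=p,\qquad \dot p=-\nabla U(q,u),\qquad i\dot G=\Omega(q,p)\,G,\qquad G(0)=I .\label{class}
\end{align}
The spin vector of $G(t)\chi$ precesses according to $\dot d=2(p\wedge K-B)\wedge d$, as in \cite{Morandi}. We use two standard facts. First, for a smooth control independent of $\hbar$, Wigner measures are transported by \eqref{class}, the matrix part being conjugated by $G$ (Egorov's theorem, see \cite{GMMP,BG}). Second, let $A(t)$ be the linearized flow along $z(t)=(q(t),p(t))$. On bounded time intervals,
\begin{align}
\big\|\cU\cC_{z(0)}a-e^{i\theta}\cC_{z(t)}G(t)\widehat A(t)a\big\|\le C\sqrt\hbar\,\sup_{[0,t]}\big[(1+|u|+|p|)|A|^3\big]\,\|a\|_3 ,\label{Hag}
\end{align}
where $\theta$ does not depend on $a$. This follows from Duhamel's formula after expanding $U$ to second order and $\Omega$ to order zero at $z(t)$ \cite{Hagedorn,CR}.

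We also need packets much wider than $\sqrt\hbar$. Fix $N\ge2$, and let $j^N$ select the Taylor terms of degrees $1,\dots,N$ in the variable $\xi$. For $q\in\R^3$, an invertible matrix $D$, and a real polynomial $S=j^NS$, define
\[
\Psi_{q,D,S}[a](x)\doteq e^{iS(x-q)/\hbar}\,|\det D|^{-1/2}\,a\big(D^{-1}(x-q)\big).
\]
We write $|S|$ for a norm of the coefficients of $S$. With $p\doteq\nabla S|_{\xi=0}$, the parameters evolve by the following finite-dimensional extension of \eqref{class}:
\begin{align}
\dot q=p,\quad \dot D=\nabla^2S|_{\xi=0}\,D,\quad i\dot G=\Omega(q,p)G,\quad
\partial_tS=-j^N\Big[\tfrac12|\nabla S-p|^2+U(q+\xi,u)\Big].\label{jets}
\end{align}
If $(q,D,S)(t)$ is a solution on $[0,\ell]$, then $(q,DZ,-S)(\ell-t)$ is a solution for the control $u(\ell-t)$, for any constant invertible matrix $Z$. We call it a \emph{reversed} solution.

\begin{lemma}\label{lem_WKB}
Fix $N$ and $C_0$. Let \eqref{jets} hold on $[0,\ell]$, $\ell\le1$, with
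\[
|u|+|S|\le\Lambda^{C_0},\qquad |D|\le C_0r,\qquad |D^{-1}|\le C_0/r,\qquad \sqrt\hbar\le r(t)\le\hbar^{1/N}.
\]
Put $\Gamma=\hbar\int_0^\ell D^{-1}D^{-T}dt$, so that $\Gamma=O(\ell)$. For small $\hbar$ there is a real $\theta$ such that, for all Schwartz profiles $a$,
\[
\Big\|\cU\Psi_{(q,D,S)(0)}[a]-e^{i\theta}\Psi_{(q,D,S)(\ell)}\big[G(\ell)e^{\frac i2\nabla\cdot\Gamma\nabla}a\big]\Big\|\le\hbar^{1/(2N)}\|a\|_{2N}.
\]
\end{lemma}
The proof is a WKB computation, given in Appendix \ref{app_WKB}.

\section{Optimal control of the quantum dynamics}

Fix $T>0$ and weights $\gamma,\gamma'\ge0$, not both zero. The admissible controls are $u\in H^1_0(0,T;\R^4)$, and their cost is
\[
k(u)\doteq\frac12\int_0^T\big(\gamma|u|^2+\gamma'|\dot u|^2\big)\,dt .
\]
The threshold is determined by the scalar problem
\begin{align}
\kappa\doteq\inf\Big\{k(w):\ w\in H_0^1(0,T),\ w\ge0,\ \int_0^T\sqrt w\,dt=\frac12\Big\}>0 .\label{kappa}
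\end{align}
In particular $\kappa=\gamma/(32T^3)$ if $\gamma'=0$, and $\kappa=125\gamma'/(288T^5)$ if $\gamma=0$ (Appendix \ref{app_kappa}).

As a goal functional we take $\Phi(f)=F(\langle f,h_1\rangle,\dots,\langle f,h_m\rangle)$, where $F$ is continuous and the $h_i\in C_c^\infty(\R^6)$ are Hermitian matrices. For $\alpha>0$ we consider the weakly penalized problem
\begin{align}
\text{Q-OC:}\qquad J^\hbar(\alpha)\doteq\inf_u\big[\Phi(f^\hbar(T))+\alpha\Lambda^{-4}k(u)\big].\label{OC}
\end{align}

The constant \emph{holding field} $E_0=\nabla V(0)$ makes the origin an equilibrium. Our constructions switch this field on at the beginning and off at the end. In between we replace $V$ by $V-E_0\cdot x$ and $E$ by $E-E_0$. All the lemmas below are stated in these \emph{reduced} variables, so that $\nabla V(0)=0$.

\subsection{Control of the classical deterministic dynamics}

The uniform field can carry the particle through the trap along any path. This produces kicks by all translates of $W$.

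\begin{lemma}\label{lem_kick}
The span $\cV$ of the translates of $W$ is dense in $C^\infty(\R^3)$. Fix $N$ and a subspace $\cV_0$ spanned by finitely many translates. There is $C$ with the following property. Let $M\ge1$, $0<s\le1/(CM^2)$, and $\zf\in\cV_0$ with $|\zf|\le M$. Then there is a control in $C_c^\infty(0,s)$, continuous in $\zf$ and with $C^1$ norm at most $Cs^{-3}$, for which every solution of \eqref{jets} with $|S(0)|\le M$ exists on $[0,s]$ and satisfies
\begin{gather*}
|S(t)|\le C/s,\qquad |D(t)D(0)^{-1}-I|\le CsM,\qquad |q(s)-q(0)|+|G(s)-I|\le CsM,\\
\big|S(s)-S(0)-j^N\zf(q(0)+\xi)\big|\le CsM^2 .
\end{gather*}
\end{lemma}
\begin{proof}
If a compactly supported distribution annihilates $\cV$, its Fourier transform is entire and vanishes on a nonempty open set. It is therefore zero, and density follows from the Hahn--Banach theorem.

Write $\zf=\sum_ic_iW(\cdot+b_i)$. Choose $\beta\in C_c^\infty((0,1);\R^3)$ with $\beta(1-t)=\beta(t)$ that equals $b_i$ on some interval, and a smooth $w_i$ of integral one supported in that interval. Set
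\[
b(t)=\beta(t/s),\qquad E=\ddot b,\qquad g(t)=-s^{-1}\sum_ic_iw_i(t/s).
\]
The variables $\tilde q=q-b$ and $\tilde S=S-\dot b\cdot\xi$ solve the equations for $(q,S)$ in \eqref{jets} with the potential $(V+gW)(\cdot+b)$. Since $\int|g|\le CM$ and $sM^2$ is small, a continuity argument gives $|\tilde S|\le CM$. Hence $\tilde q=q(0)+O(sM)$, and the bound on $D$ holds. In the equation for $\tilde S$, the term containing $W$ integrates to $j^N\zf(q(0)+\xi)+O(sM^2)$, and the other terms integrate to $O(sM^2)$. Finally, $\Omega(q,p)$ differs from $(\dot b\wedge K(q(0)+b))\cdot\sigma$ by $O(sM)$ in $L^1(0,s)$. The latter generates the identity, because $b$ retraces its own path.
\end{proof}

In particular, for every smooth $\zf$ the \emph{kick} $(q,p,G)\mapsto(q,p+\nabla\zf(q),G)$ is a locally uniform limit of controlled flows of vanishing duration.

If a path $x(t)$ is traversed quickly, $B$ has no time to act and the spin undergoes the \emph{parallel transport} $i\dot G=(\dot x\wedge K(x))\cdot\sigma\,G$. No genericity condition is needed for this transport to control the spin.

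\begin{lemma}\label{lem_hol}
For any two points of $\R^3$, the parallel transports along the polygons joining them are dense in $SU(2)$.
\end{lemma}
\begin{proof}
Polygons approximate piecewise smooth paths, so it suffices to show that the holonomy group is $SU(2)$. It is a connected Lie subgroup, since $\R^3$ is simply connected \cite{KN}. If it is proper, it has dimension at most one and fixes a spin direction. There is then a smooth parallel unit vector field $n$:
\begin{align}
\partial_vn=2(v\wedge K)\wedge n=2(v\cdot n)K-2(K\cdot n)v\qquad(v\in\R^3).\label{par}
\end{align}
For $v\perp n$ the derivative is $-2(K\cdot n)v$. Thus the plane field $n^\perp$ is integrable, with totally umbilic leaves. Leaves of a foliation of $\R^3$ are complete, so each is a whole plane or a round sphere. A sphere is impossible, because $n$ would extend its normal, which has degree $\pm1$, to the enclosed ball. Disjoint planes are parallel, hence $n$ is constant. Taking $v\perp n$ and then $v=n$ in \eqref{par} gives $K\equiv0$, contrary to AS.
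\end{proof}

When several polygons are used together, we may repeat and slightly move vertices. We can then assume that they have the same number of vertices, and that their intermediate vertices of equal index are pairwise distinct.

\section{Threshold for the classical deterministic limit}

In this section $\psi(0)=\cC_{\bar z}(\zf_o\otimes\bar\chi)$, where $\zf_o$ is a normalized scalar Schwartz function and $|\bar\chi|=1$. For a given control, $(q,p,G)$ is the solution of \eqref{class} starting at $\bar z$, and $\chi=G\bar\chi$.

\begin{theorem}\label{th_threshold}
Assume AS.
\begin{itemize}
\item[(i)] Let $0\le\kappa'<\kappa$ and $0<b<\frac12\big(1-(\kappa'/\kappa)^{1/4}\big)$. For all sufficiently small $\hbar$, every control with $k(u)\le\kappa'\Lambda^4$ satisfies
\[
\sup_{[0,T]}\Big(\|(x-q)\psi\|+\|(-i\hbar\nabla-p)\psi\|+\|(1-\chi\chi^\dagger)\psi\|\Big)\le\hbar^b .
\]
\item[(ii)] For every $\mu\in\cM$ there are controls $u^\hbar$ such that $f^\hbar(T)\to\mu$ and $k(u^\hbar)\le(\kappa+o(1))\Lambda^4$. If $\mu\in\cD$, one can achieve $k(u^\hbar)=o(\Lambda^4)$.
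\end{itemize}
Consequently,
\[
\min\Big\{\liminf_{\hbar\to0}\frac{k(u^\hbar)}{\Lambda^4}:\ f^\hbar(T)\to\mu\Big\}=
\begin{cases}0,&\mu\in\cD,\\ \kappa,&\mu\in\cM\setminus\cD.\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor_OC}
Under AS, the value of problem \eqref{OC} satisfies
\[
\lim_{\hbar\to0}J^\hbar(\alpha)=\min\Big\{\inf_{\cD}\Phi,\ \inf_{\cM}\Phi+\alpha\kappa\Big\}.
\]
\end{corollary}

For example, let $h_1,h_2$ be scalar cut-offs with disjoint supports and maximum one, and let $F(s_1,s_2)=(s_1-\frac12)^2+(s_2-\frac12)^2$. The limit is $\min\{\frac14,\alpha\kappa\}$, so the classical model gives the correct value exactly when $\alpha\ge1/(4\kappa)$.

The proof has three steps. In $I$ we bound the spreading that any control can produce. In $II$ we analyze the motion near the top of the inverted trap, which saturates this bound. In $III$ we cut the expanded state into pieces and move them separately at bounded cost.

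\subsection*{$I$: Dynamics below the threshold}

Let $X_1,X_2,X_3$ be the three norms in (i). We apply $\frac{d}{dt}\|O\psi\|\le\|(\dot O+\frac i\hbar[\mathcal H,O])\psi\|$ to the three operators $O$ that define them. Since $|\nabla^2U|\le|g|+C$ and $\Omega$ is affine in $p$,
\begin{align*}
\dot X_1&\le X_2+C\hbar,\\
\dot X_2&\le(|g|+C)X_1+C\hbar(1+|p|+X_2),\\
\dot X_3&\le C\big((1+|p|)X_1+X_2+\hbar\big).
\end{align*}
The bound on the cost gives $|p|\le C\Lambda^2$. Fix a smooth positive function $y$ on $[0,T]$, and put $X=(\Lambda^2y^2X_1^2+X_2^2)^{1/2}$ and $w^\hbar=|g|/\Lambda^2$. From $X_1X_2\le X^2/(2\Lambda y)$ we get
\[
\dot X\le\Big[\frac\Lambda2\Big(y+\frac{w^\hbar}{y}\Big)+C_y\Big]X+C_y\hbar\Lambda^2 .
\]
As $X(0)\le C_y\Lambda\sqrt\hbar$ and $X_3(0)=0$, Gr\"onwall's lemma yields
\begin{align}
\sup_{[0,T]}(X_1+X_2+X_3)\le C_y\Lambda^3\sqrt\hbar\,\exp\Big[\frac\Lambda2\int_0^T\Big(y+\frac{w^\hbar}y\Big)dt\Big].\label{gron}
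\end{align}

Suppose that (i) fails along a sequence $\hbar\to0$. We have $k(w^\hbar)\le\kappa'$, so a subsequence of $w^\hbar$ converges weakly in $L^2$ to some $w\ge0$. By homogeneity, \eqref{kappa} says that $\int\sqrt v\le\frac12(k(v)/\kappa)^{1/4}$ for all nonnegative $v\in H^1_0$. We apply this to convex combinations of the $w^\hbar$ that converge strongly to $w$, and find $\int\sqrt w<\frac12-b$. A smooth approximation of $\sqrt w+\ze$, with $\ze$ small, gives $y$ such that $\frac12\int(y+w/y)<\frac12-b$. By weak convergence the right side of \eqref{gron} is then $o(\hbar^b)$, a contradiction. This proves (i).

Taylor's formula and the Calder\'on--Vaillancourt theorem now give, for every test function $h$,
\begin{align}
\langle f^\hbar(T),h\rangle-\chi(T)^\dagger h\big(q(T),p(T)\big)\chi(T)\to0\qquad\text{if }k(u^\hbar)\le\kappa'\Lambda^4 .\label{det}
\end{align}
Thus any limit in $\cM$ reached below the threshold belongs to $\cD$.

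\subsection*{$II$: Expansion in the inverted trap}

Consider a reduced control $u=(0,g)$ on $[0,\ell]$, $\ell\le T$, with $g\ge0$ smooth. Define
\[
\ddot Y=gY,\quad Y(0)=1,\quad\dot Y(0)=0,\qquad \lambda=\frac{\dot Y}{Y},\qquad \vartheta(t)=Y(t)^2\int_t^\ell Y^{-2}.
\]
The function $Y$ is convex and nondecreasing. Hence $\vartheta\le\ell$ and $\lambda\vartheta\le1$, so that $|\dot\vartheta|=|2\lambda\vartheta-1|\le1$. If $g$ vanishes on $[\ell-\eta,\ell]$, then $\lambda(\ell)\le1/\eta$. On an interval of length $s$ where $g\ge c^2$, the function $Y$ grows at least by the factor $\cosh(cs)$. Lower Riemann sums therefore give, for $g=\nu w$ with $w$ fixed,
\begin{align}
\log Y(\ell)\ge(1-o(1))\sqrt\nu\int_0^\ell\sqrt w\,dt\qquad(\nu\to\infty).\label{growth}
\end{align}

\begin{lemma}\label{lem_exp}
There are $C$, $C_N$ and $\delta_0>0$, independent of $g$ and $\ell$, with the following properties. Every trajectory satisfies $|q(t)|\le CY(t)(|q(0)|+|p(0)|)$. If
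\begin{align}
\sup|q|+\sup\vartheta+\vartheta(0)|p(0)|\le\delta\le\delta_0,\label{adm}
\end{align}
then the solution of \eqref{jets} with initial phase $p(0)\cdot\xi$ exists on $[0,\ell]$, and
\[
\Big|\frac{q}{Y}-q(0)\Big|\le C\delta|q(0)|+2\vartheta(0)|p(0)|,\qquad
\Big|\frac{DD(0)^{-1}}{Y}-I\Big|\le\frac14,\qquad |S-p\cdot\xi|\le C_N(1+\lambda).
\]
Only $C_N$ depends on $N$.
\end{lemma}
\begin{proof}
We have $|\ddot q|\le(g+C)|q|$, and $Ye^{ct}$ is a supersolution for large $c$. This proves the first claim.

For small $\delta_0$ we have $-q\cdot\nabla W(q)\ge|q|^2/2$, and so $\frac{d^2}{dt^2}|q|\ge(g/2-C)|q|$ in the sense of distributions. The function $m=|q|+C\delta t^2$ is therefore convex, with $\ddot m\ge g|q|/2$. It is $O(\delta)$, and by convexity so is its total variation. Integrating by parts, and using $\vartheta(\ell)=0$ and $|\dot\vartheta|\le1$, we obtain
\begin{align}
\int_0^\ell\vartheta\,(1+g|q|)\,dt\le T\delta+2\vartheta(0)|p(0)|+2\int_0^\ell|\dot m|\,dt\le C\delta .\label{key}
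\end{align}

Both $q$ and $DD(0)^{-1}$ solve linear equations $\ddot X=(g+Q)X$ with matrices $|Q|\le C(1+g|q|)$. The quotient $Z=X/Y$ satisfies $\frac d{dt}(Y^2\dot Z)=Y^2QZ$, that is,
\[
Z(t)=Z(0)+\dot Z(0)\int_0^tY^{-2}+\int_0^t\Big(Y(s)^2\int_s^tY^{-2}\Big)Q(s)Z(s)\,ds .
\]
The kernel is at most $\vartheta(s)$. Gr\"onwall's lemma and \eqref{key} give the bounds on $q$ and $D$, since $\dot D(0)=0$. In particular, the solution of the linear equation for $D$ stays invertible. So $H\doteq\nabla^2S|_{\xi=0}=\dot DD^{-1}$ exists on $[0,\ell]$, and the higher coefficients of $S$ exist because they solve a triangular linear system. Since $\int_0^tgY^2\le Y\dot Y$,
\[
|H-\lambda I|=|\dot ZZ^{-1}|\le C(1+\delta\lambda)\le C+\lambda/4 .
\]

Let $S_i$ be the homogeneous part of $S$ of degree $i\ge3$. Its equation reads
\[
\partial_tS_i=-H\xi\cdot\nabla S_i-\frac12\sum_{\substack{i'+i''=i+2\\ i',i''\ge3}}\nabla S_{i'}\cdot\nabla S_{i''}+O(1+g).
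\]
In the Euclidean norm of symmetric tensors, induction on $i$ gives
\[
\tfrac d{dt}|S_i|\le(C_N-2\lambda)|S_i|+C_N(1+g+\lambda^2).
\]
As $\dot\lambda=g-\lambda^2$, the function $ce^{ct}(1+\lambda)$ is a supersolution for large $c$.
\end{proof}

\subsection*{$III$: Preparation of an arbitrary Wigner measure}

Fix $\ze>0$. By a diagonal argument it suffices to approach $\mu$ within an arbitrary tolerance, at the cost $(\kappa+\ze)\Lambda^4+O(1)$, along a subsequence of any given sequence $\hbar\to0$. By density, we can choose a smooth $w\ge0$ with
\[
\{w>0\}=(t_0,t_1),\qquad 0<t_0<t_1<T,\qquad\int\sqrt w>\tfrac12,\qquad k(w)\le\kappa+\ze .
\]
Let $t_2=t_1+\eta<T$, with $0<\eta\le\delta_0/8$.

\emph{Centering.} Take a smooth path $q$ on $[0,t_0]$ that agrees with the uncontrolled trajectory near $0$ and vanishes near $t_0$. Use $E=\ddot q+\nabla V(q)$ and $g=0$, in the original variables. This control ends at the holding field. By \eqref{Hag}, and up to a phase, the state at $t_0$ is as close as we wish to $\cC_0(a\otimes\chi_0)$, where $a\in C_c^\infty$ is normalized and supported in some ball $|y|\le L$.

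\emph{Expansion.} On $[t_0,t_2]$ use the reduced control $(0,\nu w)$, and apply step $II$ with $t_0$ as the origin of time. Given a small fixed $r>0$, choose $\nu$ so that $\sqrt\hbar\,Y(t_2)=r$. By \eqref{growth} this is possible with $\nu\le\Lambda^2$, which gives the required cost. Since $\nu\to\infty$, we have $\vartheta(t_0)\to0$. Moreover $Y(s)/Y(t)\to0$ uniformly for $t-s\ge2\eta$, so $\sup\vartheta\le2\eta+o(1)$.

For small $r$, all trajectories starting at $(x_0,0)$ with $|x_0|\le2L\sqrt\hbar$ satisfy \eqref{adm}. By Lemma \ref{lem_exp}, the differential of $x_0\mapsto q(t)/Y(t)$ is within $1/4$ of $I$. Thus $x_0\mapsto q(t)$ is a diffeomorphism whose image contains the ball $|x|<\frac32L\sqrt\hbar\,Y$. The method of characteristics gives on this ball a solution of
\[
\partial_t\Sigma+\tfrac12|\nabla\Sigma|^2+U=0,\qquad\Sigma(t_0,\cdot)=0,
\]
with $\nabla\Sigma(t,0)=0$. Its Taylor polynomials along the characteristics solve \eqref{jets}, so $|\nabla^2\Sigma|+|\nabla^3\Sigma|\le C(1+\lambda)$. Let $D,G$ belong to the trajectory $q\equiv0$, with $D(t_0)=\sqrt\hbar I$. The function
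\[
e^{i\Sigma/\hbar}\,|\det D|^{-1/2}a(D^{-1}x)\,G\chi_0
\]
is supported in the ball. By formula \eqref{resid} of Appendix \ref{app_WKB}, it approximates the evolution of $\cC_0(a\otimes\chi_0)$ with an error of at most
\[
C\int_{t_0}^{t_2}\Big((1+\lambda)\sqrt\hbar\,Y+Y^{-2}+\sqrt\hbar\Big)dt\le Cr+o(1),
\]
where $C$ does not depend on $r$. Since $\lambda(t_2)\le1/\eta$, along a subsequence $D(t_2)$ converges and $\nabla\Sigma(t_2,\cdot)$ converges uniformly. The Wigner measure of the approximate solution at $t_2$ is then
\begin{align}
\rho(x)\,\delta\big(p-\nabla\Sigma_\infty(x)\big)\,\chi_*\chi_*^\dagger .\label{lagr}
\end{align}
Here $\rho$ is a probability density, the support lies within $Cr$ of the origin, and $\chi_*=G(t_2)\chi_0$ does not depend on $r$.

\emph{Distribution.} Fix a smooth control on $[t_2,T]$ that equals the holding field near $t_2$ and vanishes at $T$. Transport $\mu$ backward to $t_2$ with this control. By diagonalizing matrix weights and slightly moving points, we approximate the result by $\sum_{j=1}^nm_j\delta_{(q_j,p_j)}\chi_j\chi_j^\dagger$, with distinct $q_j$ and $\sum m_j=1$. Lemma \ref{lem_hol} provides polygons from $0$ to $q_j$ whose transports take $\chi_*$ close to $\chi_j$. These choices do not involve $r$. We now take $r$ much smaller than the distances between vertices of equal positive index, and so small that translating a polygon by $Cr$ changes its transport by less than the tolerance.

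Since $\rho$ is a density, parallel planes divide it into $n$ parts of masses $m_j$. Discarding an arbitrarily small mass, we may assume that these parts have disjoint compact supports. Apply a kick whose potential equals $v_j\cdot x/s$ near the $j$th part, where $v_j$ is the first edge of the $j$th polygon, and wait for a time $s$. As $s\to0$, each part is translated by $v_j$ and its spin undergoes parallel transport. The parts are again disjoint, so we can change their velocities and follow the next edges. A final kick gives the $j$th part the momentum $p_j+O(r)$.

By Lemma \ref{lem_kick}, this sequence of operations is approximated, uniformly on the support of \eqref{lagr}, by one smooth control of arbitrarily short duration. That control does not depend on $\hbar$. We add it to the fixed control just after $t_2$, and conclude by transport of Wigner measures.

If $\mu\in\cD$, we take $n=1$ and omit the expansion. The cost is then bounded for each tolerance, and a slow diagonal choice makes it $o(\Lambda^4)$. This proves Theorem \ref{th_threshold}. \qed

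\begin{proof}[Proof of Corollary \ref{cor_OC}]
The upper bound follows from Theorem \ref{th_threshold}(ii). For the lower bound, take almost minimizers along a subsequence on which $k(u^\hbar)/\Lambda^4$ and $f^\hbar(T)$ converge. If the first limit is less than $\kappa$, then \eqref{det} gives $\lim\Phi\ge\inf_\cD\Phi$. Otherwise the penalty is at least $\alpha\kappa$ in the limit. Also $\lim\Phi\ge\inf_\cM\Phi$, because any missing mass can be placed outside the supports of the $h_i$.
\end{proof}

\section{Coherent control beyond the classical limit}

For a tuple $\mathbf z=(z_1,\dots,z_n)$ of distinct points of $\R^6$ and $\mathbf a\in\sH^n$, put $\cC_{\mathbf z}\mathbf a\doteq\sum_j\cC_{z_j}a_j$. The summands become orthogonal as $\hbar\to0$, so $\cC_{\mathbf z}$ preserves scalar products in the limit.

\begin{theorem}\label{th_unitary}
Assume AS. Let $\mathbf z$ and $\mathbf z'$ be tuples of $n$ and $n'$ distinct points of $\R^6$, and let $\sU:\sH^n\to\sH^{n'}$ be any unitary operator. There are controls $u^\hbar\in H^1_0(0,T;\R^4)$ and real numbers $\theta^\hbar$ such that $k(u^\hbar)\le\Lambda^4(\log\Lambda)^{12}$ for small $\hbar$, and the propagator from $0$ to $T$ satisfies
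\[
\lim_{\hbar\to0}\big\|\cU\cC_{\mathbf z}\mathbf a-e^{i\theta^\hbar}\cC_{\mathbf z'}\sU\mathbf a\big\|=0\qquad\text{for every }\mathbf a\in\sH^n .
\]
\end{theorem}

In particular, a polarized Gaussian can be steered to any finite superposition of wave packets, with prescribed centers, profiles, spins and relative phases. The Wigner measure of $\cC_{\mathbf z'}\mathbf a'$ is $\sum_j\delta_{z_j'}\int a_j'a_j'^\dagger\,dy$. It lies outside $\cD$ if two profiles are nonzero, or if a profile is entangled with the spin. By Theorem \ref{th_threshold}, all such targets cost at least $(\kappa-o(1))\Lambda^4$, so the exponent $4$ is optimal.

The proof again has three steps. In $I$ we construct gates acting on the profile of a packet at the origin. In $II$ we split such a packet into macroscopically separated ones. In $III$ we generate all unitaries. Throughout we put
\[
\tau\doteq(\log\Lambda)^{-2},\qquad M\doteq\tau^{-2}.
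\]
A family of smooth, compactly supported reduced controls is called \emph{brief} if its duration is $O(1/\log\Lambda)$ and its cost is $O(\Lambda^4(\log\Lambda)^{11})$. A concatenation of a fixed number of brief controls is brief.

Fix a nonzero $w\ge0$ in $C_c^\infty(\frac13,\frac23)$. A \emph{pulse} is the control $E=0$, $g=\nu\tau^{-2}w(t/\tau)$ on $[0,\tau]$. By \eqref{growth}, any value $Y(\tau)\in[1,\hbar^{-1/2}]$ is attained with $\nu\le C\Lambda^2$. Such a pulse costs $O(\Lambda^4\tau^{-5})$, and it has $\vartheta\le\tau$, $\lambda\le\Lambda^3$ and $\lambda(\tau)\le3/\tau$.

\subsection*{$I$: Exact steering of the phase and elementary gates}

The phase $S$ is divided by $\hbar$, so the approximate kicks of Lemma \ref{lem_kick} are not accurate enough. We make them exact with a fixed-point argument, as is done for finite-dimensional projections in \cite{AS}.

\begin{lemma}\label{lem_steer}
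Fix $n,N$. Let $(q_j)$ and $(q_j')$ be $n$-tuples of positions, each converging as $\hbar\to0$ to a tuple of distinct points. Let $|S_j|\le M$, and let $S_j'(Z)$ be phases with $|S_j'(Z)|\le M$ that depend continuously on a matrix $Z$ with $|Z-I|\le1/2$. For small $\hbar$ there is one smooth compactly supported control, of duration at most $\tau$ and $C^1$ norm at most $M^C$, with the following property. For every $j$, the solution of \eqref{jets} starting at $(q_j,S_j)$ ends exactly at $(q_j',S_j'(Z_j))$, where $Z_j$ is the final value of $DD(0)^{-1}$. Along the way $|S|\le M^C$ and $|DD(0)^{-1}-I|\le\tau$. The final $G$ is within $\tau$ of the parallel transport along the segment from $q_j$ to $q_j'$.
\end{lemma}
\begin{proof}
By density of $\cV$, some finite-dimensional $\cV_0$ realizes arbitrary Taylor polynomials of degree $N$ at the points of each limiting tuple. The same holds for nearby tuples, with a bounded linear right inverse that is continuous in the points.

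Introduce parameters $\hat q_j,\hat S_j$ with $|\hat q_j-q_j'|\le1/M$ and $|\hat S_j|\le2M$, and put $v_j=M^2(\hat q_j-q_j)$. Perform three operations. First apply Lemma \ref{lem_kick}, with size $CM^2$ and duration $M^{-10}$, to a potential whose Taylor polynomial at $q_j$ is $v_j\cdot\xi-S_j$. The phase becomes $v_j\cdot\xi+O(M^{-6})$. Next use the zero control for a time $M^{-2}$. The position becomes $\hat q_j+O(M^{-4})$ and the phase becomes $v_j\cdot\xi+O(M^{-2})$. Finally apply a kick of the same size and duration as the first, whose Taylor polynomial at $\hat q_j$ is $\hat S_j-v_j\cdot\xi$. The final values are continuous in the parameters and satisfy
\[
q_j^{\rm end}=\hat q_j+O(M^{-4}),\qquad S_j^{\rm end}=\hat S_j+O(M^{-2}),
\]
while $DD(0)^{-1}=I+O(M^{-2})$ throughout. Therefore the map
\[
(\hat q_j,\hat S_j)_j\longmapsto\big(\hat q_j-q_j^{\rm end}+q_j',\ \hat S_j-S_j^{\rm end}+S_j'(Z_j)\big)_j
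\]
sends the compact convex parameter set into itself. A Brouwer fixed point gives the required control. The kicks change $G$ by $O(M^{-8})$, and the flight produces the stated transport up to $O(M^{-2})$.
\end{proof}

Let $\cF$ be the Fourier transform of profiles. It corresponds to the symplectic map $(y,v)\mapsto(v,-y)$.

\begin{lemma}\label{lem_gate}
For each $m\ge2$ there are $c>0$, an integer $l$, and symplectic matrices $A=I+O(\tau)$ with the following property for small $\hbar$. For every real polynomial $P$ of degree at most $m$ with $|P|\le\hbar^{-1/4}$, there is a control such that
\begin{align}
\big\|\cU\cC_0a-e^{i\theta}\cC_0\,G\widehat{A'}e^{iP}\widehat Aa\big\|\le\hbar^c(1+|P|)^l\|a\|_l .\label{gateP}
\end{align}
There is also a control such that
\begin{align}
\big\|\cU\cC_0a-e^{i\theta}\cC_0\,G\widehat{A'}\cF a\big\|\le\hbar^c\|a\|_l .\label{gateF}
\end{align}
In both cases $A'=I+O(\tau)$, $G=I+O(\tau)$, and $\theta,A',G$ do not depend on $a$. The controls are smooth and compactly supported, with duration at most $3\tau$ and cost $O(\Lambda^4\tau^{-5})$. The matrix $A$ and all the constants are independent of $P$.
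\end{lemma}
\begin{proof}
We may assume $P(0)=0$. Take $N=2m$ and a pulse with $\sqrt\hbar\,Y(\tau)=\hbar^{1/N}$. By Lemma \ref{lem_exp}, it takes $(q,D,S)=(0,\sqrt\hbar I,0)$ to $(0,D_+,S_+)$, where $|\hbar^{-1/N}D_+-I|\le1/4$ and $|S_+|\le C/\tau$. Let $\widehat A$ be the operator $e^{\frac i2\nabla\cdot\Gamma\nabla}$ of Lemma \ref{lem_WKB} for this pulse.

Apply Lemma \ref{lem_steer} with $n=1$, $q_1=q_1'=0$ and
\[
S'(Z)=-S_++\hbar P\big((ZD_+)^{-1}\xi\big).
\]
The last term has coefficients $O(\hbar^{1/4})$. During this stage $\Gamma=O(\sqrt\hbar)$, and we include its effect in the error. At the end we use the identity
\[
\Psi_{0,ZD_+,S'(Z)}[b]=\Psi_{0,ZD_+,-S_+}[e^{iP}b].
\]
Now run the pulse backward. The reversed solution ends with $S=0$ and $D=\sqrt\hbar D_+^{-1}ZD_+=\sqrt\hbar(I+O(\tau))$. This change of variables and the last dispersion operator make up $\widehat{A'}$. Three applications of Lemma \ref{lem_WKB}, together with $\|e^{iP}b\|_{2N}\le C(1+|P|)^{2N}\|b\|_{2Nm}$, give \eqref{gateP}.

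For \eqref{gateF} we prescribe the solution of an Ermakov equation, as in \cite{Chen}. Choose a smooth function $0<\rho\le2$ on $[0,\tau]$ that equals $\sqrt{1+t^2}$ near $0$, equals $\sqrt{1+(\tau-t)^2}$ near $\tau$, and satisfies $\int_0^\tau\rho^{-2}=\pi/2$. This is achieved by a plateau of height of order $\sqrt\tau$ in the middle, with $1/\rho$ and the derivatives of $\rho$ bounded by powers of $1/\tau$. Take $E=0$ and $g=\ddot\rho/\rho-\rho^{-4}$, which is compactly supported. The function $\omega=\rho\exp(i\int_0^t\rho^{-2})$ solves $\ddot\omega=g\omega$, and $(\omega,\dot\omega)$ goes from $(1,i)$ to $(i,-1)$. So the linearized flow at the origin would be $(y,v)\mapsto(v,-y)$ if $\nabla^2V(0)$ were zero. In the interaction picture, $\nabla^2V(0)$ contributes a generator of size $O(|\omega|^2)=O(1)$, hence a factor $I+O(\tau)$. Estimate \eqref{Hag} completes the proof.
\end{proof}

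\subsection*{$II$: Splitting a wave packet}

\begin{lemma}\label{lem_split}
Let $\mathbf z$ be an $n$-tuple with distinct positions, and let $G_1,\dots,G_n\in SU(2)$. Let $\mathcal A$ be a finite set of $n$-tuples of Schwartz spinors, and let $\ze>0$. Every sequence $\hbar\to0$ has a subsequence for which there are brief controls and a fixed bounded operator $\sL:L^2(\R^3)^n\to L^2(\R^3)$, extended trivially to the spin, such that
\[
\limsup\big\|\cU\cC_0\sL\mathbf a-\cC_{\mathbf z}(G_1a_1,\dots,G_na_n)\big\|\le\ze\qquad(\mathbf a\in\mathcal A).
\]
There are also brief controls and an operator $\sL'$ of the same kind such that
\[
\limsup\|\cU\cC_{\mathbf z}\mathbf a-\cC_0\sL'\mathbf a\|\le\ze\qquad(\mathbf a\in\mathcal A).
\]
\end{lemma}
\begin{proof}
Let $\mathbf e=(1,0,0)$ and let $R_0$ be a large constant. We follow the packet at the origin with profile $\sum_j\sT_{R_0(j\mathbf e,0)}b_j$, where the $b_j$ range over a bounded set $\mathcal B$ of the Schwartz space. The controls will not depend on the $b_j$.

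\emph{Squaring the separation.} Put $R_{i+1}=R_i^2$. We claim that after $i$ rounds the profile is close to
\begin{align}
\sum_je^{i\theta_{j,i}}\,\sT_{\zeta_{j,i}}\cF^ib_j,\qquad |\zeta_{j,i}-R_i(j\mathbf e,0)|\le R_i/10,\label{cat}
\end{align}
where the centers and phases do not depend on the $b_j$.

To perform one round, write $R=R_i$ and use Lemma \ref{lem_gate} with $m=4n$. Let $Rs_j$ be the first position coordinate of $A\zeta_{j,i}$, so that $|s_j-j|\le1/5$. Hermite interpolation gives a polynomial $Q$ of degree less than $4n$, with uniformly bounded coefficients, such that $Q(s_j+t)=jt+O(t^4)$ as $t\to0$ for each $j$. Put $P(y)=R^3Q(y_1/R)$. For $y_1=Rs_j+t$ we have
\[
|P(y)-jR^2t|\le CR^{-1}(1+|t|)^{4n}\qquad(t\in\R).
\]
Thus $e^{iP}$ adds the momentum $jR^2\mathbf e$ to the $j$th component, up to a phase and an $L^2$ error $O(1/R)$. The gate \eqref{gateF} then turns this momentum into a position. We obtain \eqref{cat} at level $i+1$, with
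\begin{align}
\zeta_{j,i+1}=R^2\big[(j\mathbf e,0)+O(\tau+1/R)\big].\label{centers}
\end{align}
The matrices $A,A'$ are applied exactly to the centers. Their action on $\cF^ib_j$ is counted as an error, as is the action of $G$. The error of the round is therefore at most $C_{\mathcal B}(1/R+\tau+\hbar^cR^{4l})$.

Let $c'=\min\{c/(8l),1/20\}$, and stop at the first $i$ for which $R_i>\hbar^{-c'}$. In every round performed we have $|P|\le CR^3\le\hbar^{-1/4}$, as required. There are $O(\log\Lambda)$ rounds, so the resulting control is brief. By unitarity the errors add up, and their sum is at most $C_{\mathcal B}/R_0+o(1)$. From now on $R$ denotes the last value, so that $\hbar^{-c'}<R\le\hbar^{-2c'}$.

\emph{Macroscopic separation.} By \eqref{centers}, we now have $n$ packets with centers $\sqrt\hbar R\,[(j\mathbf e,0)+o(1)]$. We follow each one with its own solution of \eqref{jets}, taking $N\ge1/c'$. Apply a pulse with $\sqrt\hbar R\,Y(\tau)=\delta$, where $\delta$ is a small constant. By the first claim of Lemma \ref{lem_exp}, the trajectories satisfy \eqref{adm} with $C_n\delta$ in place of $\delta$. They end at
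\[
q_j=\delta\big(j\mathbf e+O(\delta)+o(1)\big).
\]
For small $\delta$, these positions have distinct limits along a subsequence. The widths do not exceed $C\delta/R\le C\hbar^{1/N}$, so Lemma \ref{lem_WKB} applies. Since $g=0$ on the last third of the pulse and the trajectories are bounded, the final momenta are $O(1/\tau)$. Hence $|S_j|\le C/\tau$.

\emph{Recompression.} For the same pulse, there is a trajectory $\tilde q_j$ with $\tilde q_j(0)=\tilde q_j(\tau)=\delta j\mathbf e$ and $|\tilde q_j|\le2n\delta$. To see this, modify $W$ outside a small fixed ball so that it is bounded above and $x\cdot\nabla W\le0$ everywhere. Minimize the action with the given endpoints. The minimizer satisfies $\frac{d^2}{dt^2}|\tilde q_j|\ge-C|\tilde q_j|$, so $\sup|\tilde q_j|\le n\delta+C\tau^2\sup|\tilde q_j|$. For small $\delta$ it never meets the modified region.

Since $g=0$ on the first and last thirds of the pulse, $\tilde q_j$ has initial and final momenta $O(\delta/\tau)$. Thus it satisfies \eqref{adm}. Let $(\tilde q_j,\tilde D_j,\tilde S_j)$ be the solution given by Lemma \ref{lem_exp}, with $\tilde D_j(0)=\sqrt\hbar I$. Use Lemma \ref{lem_steer} to bring $(q_j,S_j)$ to $(\delta j\mathbf e,-\tilde S_j(\tau))$ for all $j$, and let $D_j$ be the resulting width matrices. Then run the pulse backward. The $j$th reversed solution ends at $\delta j\mathbf e$, with a linear phase of size $O(1/\tau)$ and with
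\[
D=\sqrt\hbar Z_j,\qquad Z_j=\tilde D_j(\tau)^{-1}D_j,\qquad |Z_j^{\pm1}|\le\tfrac43\cdot\tfrac54+o(1)\le2 .
\]

\emph{Transport.} Along a subsequence the accumulated spin rotations converge to matrices $G_j^0$. By Lemma \ref{lem_hol}, there are polygons from $\delta j\mathbf e$ to the position of $z_j$ whose transports are as close as we wish to $G_j(G_j^0)^{-1}$. Apply Lemma \ref{lem_steer} to their successive edges, ending exactly at the centers $z_j$ with linear phases.

Since the end of the squaring rounds we have used Lemma \ref{lem_WKB} a fixed number of times, each with $\Gamma=O(\tau)$. Pass to a subsequence on which the phases and the $Z_j$ converge and the number of rounds is constant modulo $4$. Up to the errors already listed, the final state is $\sum_j\cC_{z_j}G_j\mathsf V_jb_j$. Each $\mathsf V_j$ is a scalar unitary, the product of a phase, a linear change of variables with $|Z^{\pm1}|\le2$, and a power of $\cF$. The inverses of all such operators map the entries of $\mathcal A$ into a bounded set $\mathcal B$ that does not depend on $R_0$. We take this $\mathcal B$, then $R_0$ large, and finally
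\[
\sL\mathbf a=\sum_j\sT_{R_0(j\mathbf e,0)}\mathsf V_j^{-1}a_j .
\]

The antiunitary map $\psi\mapsto\sigma_2\overline\psi$ reverses time, momenta and $B$, and leaves the rest of \eqref{Ham} unchanged. The second assertion therefore follows from the first, applied with $G_j=I$ to the field $-B$ and to the reflected centers and profiles.
\end{proof}

Since $\cU$ is unitary, $\sL$ and $\sL'$ preserve the scalar products of elements of $\mathcal A$ up to $O(\ze)$. If $\mathcal A$ is orthonormal, its images are thus within $O(\ze)$ of orthonormal families.

\subsection*{$III$: Generation of all unitaries}

Let $\cG$ be the set of unitaries $\sU$ of $\sH$ with the following property. For every finite set $\mathcal A\subset\sH$ and every $\ze>0$, each sequence $\hbar\to0$ has a subsequence, with brief controls and phases, such that
\[
\limsup\|\cU\cC_0a-e^{i\theta}\cC_0\sU a\|\le\ze\qquad(a\in\mathcal A).
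\]
The set $\cG$ is strongly closed and stable under products.

\begin{lemma}\label{lem_all}
$\cG$ is the whole unitary group of $\sH$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem_gate}, $\cG$ contains $\cF$ and $e^{iP}$ for every real polynomial $P$. It therefore contains the metaplectic group, which is generated by $\cF$ and the quadratic phases. By locally uniform polynomial approximation, it contains $e^{it\cos(y_1+s)}$ for real $s,t$. Metaplectic conjugation replaces $y_1$ by any nonzero real linear form in $(y,-i\nabla)$. Trotter's formula then shows that $e^{i\mathsf A}\in\cG$ for every self-adjoint $\mathsf A$ in the span of the Weyl operators. This span is an irreducible $*$-algebra on $L^2(\R^3)$. By Kaplansky's density theorem, $\cG$ contains every unitary of $L^2(\R^3)$, acting trivially on the spin.

Let $(\zf_j)$ be an orthonormal basis of $L^2(\R^3)$, let $\Pi$ be the projection onto $\zf_1$, and let $G\in SU(2)$. We show that $\Pi\otimes G+(1-\Pi)\otimes I\in\cG$. It suffices to treat the vectors $\zf_j\otimes\chi$ with $j\le n$ and $\chi$ in a basis of $\mathbb C^2$. Fix a normalized Schwartz function $\zf$. Apply Lemma \ref{lem_split}, with $G_1=G$ and $G_j=I$ for $j>1$, to the tuples that have $\zf\otimes\chi$ in the $j$th place and zero elsewhere. Their images under $\sL$ and $\sL'$ have the form $b_j\otimes\chi$ and $b_j'\otimes\chi$, where $(b_j)$ and $(b_j')$ are almost orthonormal. Apply a scalar unitary that takes each $\zf_j$ close to $b_j$. Split the packet and merge it again. Then apply a scalar unitary that takes each $b_j'$ close to $\zf_j$. This realizes the required operator up to $O(\ze)$.

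Hence $e^{it\Pi\otimes\sigma_i}\in\cG$ for all rank-one projections $\Pi$ and $i=0,\dots,3$, where $\sigma_0=I$. By Trotter's formula, $e^{i\mathsf A}\in\cG$ for every self-adjoint $\mathsf A$ of finite rank. These operators are strongly dense in the unitary group.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_unitary}]
Switch the holding field on during $[0,\eta]$ and off during $[T-\eta,T]$, smoothly and independently of $\hbar$. The initial centers move to the positions $q_j+\eta p_j+O(\eta^2)$, which are distinct for small $\eta$. The same holds for the final centers transported backward. By \eqref{Hag}, each of these two stages acts on each profile by a fixed unitary times a phase. These phases converge along a subsequence. We may therefore assume that both tuples have distinct positions, and work with reduced controls on an interval of length $T'=T-2\eta$, at the price of changing $\sU$.

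Fix $\ze>0$ and a finite orthonormal family $\mathcal A\subset\sH^n$. Approximate $\mathcal A$ and $\sU\mathcal A$ by Schwartz tuples. Lemma \ref{lem_split} gives a brief control taking $\cC_{\mathbf z}\mathbf a$ close to $\cC_0\sL'\mathbf a$, and another taking $\cC_0\sL\sU\mathbf a$ close to $\cC_{\mathbf z'}\sU\mathbf a$. With zero reduced control, \eqref{Hag} shows that the profile of a packet at the origin evolves, up to a phase and an error $o(1)$, by a fixed strongly continuous unitary group $\mathsf W(t)$. The families $\sL'\mathbf a$ and $\mathsf W(-T')\sL\sU\mathbf a$ are almost orthonormal. By Lemma \ref{lem_all}, a brief control takes the first close to the second.

We now merge, apply this last control, wait, and split. The waiting time is chosen to make the total duration exactly $T'$, and it tends to $T'$. The error on $\mathcal A$ is $O(\ze)$, up to a common phase. The cost, including the holding field, is $O(\Lambda^4(\log\Lambda)^{11})$.

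This construction is possible along a subsequence of any sequence $\hbar\to0$. Hence the least error on $\mathcal A$ among controls of cost at most $\Lambda^4(\log\Lambda)^{12}$ tends to zero. Let $\mathcal A$ exhaust an orthonormal basis sufficiently slowly as $\hbar\to0$. Since $\cC_{\mathbf z}$ and $\cC_{\mathbf z'}$ are uniformly bounded, the convergence extends to all of $\sH^n$.
\end{proof}

\section{Conclusions}

Under AS, one classical trajectory with one spin vector describes a polarized coherent state for all controls of cost at most $(\kappa-\ze)\log^4(1/\hbar)$. The constant cannot be improved, because at the cost $(\kappa+o(1))\log^4(1/\hbar)$ every Wigner measure is reachable. Full unitary control of finitely many spinor wave packets requires at most a further power of $\log\log(1/\hbar)$. We have not determined whether this last factor can be removed. We have also not treated traps whose curvature is anisotropic at the center or maximal elsewhere. The results are asymptotic and concern an isolated particle with noiseless controls.

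\appendix

\section{The WKB estimate}\label{app_WKB}

Let $\Omega_p=\nabla_p\Omega$, which depends only on $x$. For a smooth real phase $\Sigma$ and a spinor amplitude $b$, direct calculation gives
\begin{align}
\frac{e^{-i\Sigma/\hbar}}{\hbar}(i\hbar\partial_t-\mathcal H)(e^{i\Sigma/\hbar}b)
={}&-\frac1\hbar\Big(\partial_t\Sigma+\frac12|\nabla\Sigma|^2+U\Big)b+i\Big(\partial_t+\nabla\Sigma\cdot\nabla+\frac12\Delta\Sigma\Big)b\nonumber\\
&+\frac\hbar2\Delta b-\Omega(x,\nabla\Sigma)\,b+i\hbar\Big(\Omega_p\cdot\nabla+\frac12\,\mathrm{div}\,\Omega_p\Big)b .\label{resid}
\end{align}
By unitarity, the time integral of the $L^2$ norm of the right side bounds the distance between $e^{i\Sigma/\hbar}b$ and the solution with the same initial value.

\begin{proof}[Proof of Lemma \ref{lem_WKB}]
Put $\xi=x-q$ and $y=D^{-1}\xi$. Take $\Sigma=s(t)+S(t,\xi)$ with $\dot s=\frac12|p|^2-U(q,u)$, and $b=|\det D|^{-1/2}a(t,y)$, where
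\[
i\partial_ta=-\frac\hbar2\nabla_y\cdot D^{-1}D^{-T}\nabla_ya+\Omega(q,p)a .
\]
The final value of $a$ is the profile in the statement, and $\|a(t)\|_{2N}\le C\|a(0)\|_{2N}$. By \eqref{jets}, the first bracket in \eqref{resid} is $O(|\xi|^{N+1})$ at $\xi=0$, and it is bounded by $\Lambda^Cr^{N+1}(1+|y|)^{2N}$. With $H=\nabla^2S|_{\xi=0}$ we have
\[
\Big(\partial_t+(p+H\xi)\cdot\nabla+\tfrac12\mathrm{tr}\,H\Big)b=|\det D|^{-1/2}(\partial_ta)(t,y).
\]
Multiplied by $i$, this cancels $\frac\hbar2\Delta b-\Omega(q,p)b$. The remaining transport coefficients $\nabla S-p-H\xi$ and $\Delta S-\mathrm{tr}\,H$ vanish to orders two and one at $\xi=0$. The difference $\Omega(x,\nabla\Sigma)-\Omega(q,p)$ vanishes to order one. Together they contribute at most $\Lambda^Cr\|a\|_{2N}$. The last term of \eqref{resid} contributes at most $C(\hbar/r)\|a\|_1$. The total is bounded by
\[
\Lambda^C\Big(\frac{r^{N+1}}\hbar+r+\frac\hbar r\Big)\|a\|_{2N}\le3\Lambda^C\hbar^{1/N}\|a\|_{2N},
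\]
which proves the lemma.
\end{proof}

In step $III$ of the proof of Theorem \ref{th_threshold}, the phase solves the Hamilton--Jacobi equation exactly and the scalar profile is constant in time. The first term of \eqref{resid} then vanishes. The transport and spin remainders are $O((1+\lambda)\sqrt\hbar\,Y)$, the term $\frac\hbar2\Delta b$ is $O(Y^{-2})$, and the last term is $O(\sqrt\hbar)$.

\section{Values of the threshold constant}\label{app_kappa}

If $\gamma'=0$, H\"older's inequality gives $\frac12=\int\sqrt w\le T^{3/4}(\int w^2)^{1/4}$. Equality is approached by approximating a constant, so $\kappa=\gamma/(32T^3)$.

If $\gamma=0$, let $w$ be the positive solution of $-\ddot w=c/\sqrt w$ that vanishes at $0$ and $T$. Put $y=\sqrt w$ and $y_*=\max y$. The first integral is $y^2\dot y^2=c(y_*-y)$, which gives $T=\frac83y_*^{3/2}c^{-1/2}$ and $\int y=\frac45y_*T$. The constraint in \eqref{kappa} forces $y_*=5/(8T)$ and $c=125/(72T^5)$. Any competitor $v$ satisfies
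\[
\int\dot w(\dot v-\dot w)=c\int\frac{v-w}{\sqrt w}\ge2c\int(\sqrt v-\sqrt w)=0,
\]
so $w$ is a minimizer. Finally, $\kappa=\frac{\gamma'}2\int\dot w^2=\gamma'c/4=125\gamma'/(288T^5)$.

\end{document}
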